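# A short proof of the efficiency gain from modelling multivariate outcomes jointly in stepped wedge designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepped wedge cluster randomized trials often record several continuous endpoints. For endpoints with common intracluster correlation coefficients, Davis-Plourde, Taljaard and Li found the variance of the intervention effect estimator under a multivariate linear mixed model, and proved that it never exceeds the variance under a univariate model. In this article, we give a short, self-contained proof of their theorem. One orthogonal rotation of the endpoints splits the trial into independent univariate trials. The variance is then a weighted average of two values of the univariate formula, and the inequality follows from the Gauss–Markov theorem. The same rotation proves their results for common intervention effects and closed cohorts. We also give the exact gain and show when it is zero.

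## 1. Introduction

In a stepped wedge cluster randomized trial (SW-CRT), clusters move from control to intervention at randomly assigned times.[1] Outcomes from one cluster are correlated, usually more strongly within a period than across periods. With a single endpoint, the model of Hooper et al.[2] and Girling and Hemming[3] describes this by two intracluster correlation coefficients (ICCs) and gives a closed-form variance for the intervention effect estimator.

Many trials have several primary endpoints. For parallel-arm trials, Turner et al.[4] proposed a multivariate linear mixed model (MLMM), and Yang et al.[5] developed the corresponding power calculations. Davis-Plourde et al.[6] extended this work to SW-CRTs. Their main theorem gives the variance of each estimated effect when the endpoints share their ICCs, and shows that joint modelling is at least as efficient as separate modelling. Wang et al.[7] recently used the bivariate model to design cost-effectiveness trials.

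The original derivation inverts the covariance matrix of all cluster-period means in a cluster and extracts a block of the inverse information matrix. It then evaluates an inverse of a sum of inverses, and compares the resulting rational function with the univariate variance.[6] (This description follows the main text of that article; its Web Appendices were not available to us.) We know of no later proof. The proof below avoids all of these matrix inversions by rotating the data before fitting the model. Beyond the univariate formula, which we also prove, its only algebra is the addition of two fractions.

The ingredients are classical. Decorrelating endpoints that share a design matrix is the canonical transformation of animal breeding.[8,9] Splitting information into within-cluster and between-cluster parts is standard for panel data[10] and for stepped wedge designs.[3,11] Efficiency gains from joint estimation with error components were studied in econometrics by Avery[12] and Baltagi.[13] Our contribution is the resulting proof.

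Section 2 describes the model. Section 3 states the results, which are proved in the appendices; Appendix A holds the entire proof of the main theorem. Section 4 gives an example, and Section 5 concludes.

## 2. Modelling Multivariate Outcomes with Common ICCs

Consider a cross-sectional trial with $I$ clusters, $T\ge2$ periods, $N$ subjects per cluster-period and $L\ge2$ endpoints. Let $X_{ij}\in\{0,1\}$ indicate whether cluster $i$ is treated in period $j$. The MLMM for the outcome vector of subject $k$ is

$$
\boldsymbol Y_{ijk}=\boldsymbol\beta_j+X_{ij}\boldsymbol\delta+\boldsymbol b_i+\boldsymbol s_{ij}+\boldsymbol\epsilon_{ijk}.
$$

The period effects $\boldsymbol\beta_j$ and intervention effects $\boldsymbol\delta=(\delta_1,\dots,\delta_L)^\top$ are unrestricted. The last three terms are independent, centred normal vectors, with one covariance matrix for each level. Endpoint $l$ has total variance $\sigma_{yl}^2$. The common ICC assumption is that correlations within a cluster take the values in Table 1.

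**Table 1.** Correlation of two outcomes from one cluster.

| | Same endpoint | Different endpoints |
|---|---|---|
| Same subject | $1$ | $\rho_2$ |
| Different subjects, same period | $\rho_0$ | $\rho_{00}$ |
| Different periods | $\rho_1$ | $\rho_{11}$ |

Following Davis-Plourde et al.,[6] we study generalized least squares (GLS) on the cluster-period means, with known variance components. Nothing is lost by averaging, because deviations from these means have expectation zero and are uncorrelated with the means.

Let $\boldsymbol Z_{il}$ be the vector of the $T$ period means of endpoint $l$ in cluster $i$, divided by $\sigma_{yl}$. Put $\boldsymbol X_i=(X_{i1},\dots,X_{iT})^\top$, $\theta_l=\delta_l/\sigma_{yl}$, and

$$
\begin{aligned}
\lambda_2&=1+(N-1)\rho_0-N\rho_1, & \lambda_3&=\lambda_2+TN\rho_1,\\
\tau_2&=\rho_2+(N-1)\rho_{00}-N\rho_{11}, & \tau_3&=\tau_2+TN\rho_{11}.
\end{aligned}
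$$

Let $\boldsymbol C(x,y)$ be the $T\times T$ matrix that multiplies vectors with zero sum by $x$ and constant vectors by $y$. It is linear in $(x,y)$, with off-diagonal entries $(y-x)/T$ and diagonal entries $x+(y-x)/T$. Clusters are independent, and averaging the entries of Table 1 gives

$$
\mathbb E\,\boldsymbol Z_{il}=\boldsymbol\mu_l+\theta_l\boldsymbol X_i,\qquad
N\operatorname{cov}(\boldsymbol Z_{il},\boldsymbol Z_{il'})=
\begin{cases}\boldsymbol C(\lambda_2,\lambda_3),& l=l',\\ \boldsymbol C(\tau_2,\tau_3),& l\ne l',\end{cases}
\tag{1}
$$

where the $\boldsymbol\mu_l$ are unrestricted. For example, when $l\neq l'$ the diagonal entries are $\rho_2+(N-1)\rho_{00}$ and the others are $N\rho_{11}$.

We call the design parameters *valid* if the covariance matrix of all the means is positive definite and some period contains both treated and control clusters. The first condition holds whenever $\boldsymbol\epsilon_{ijk}$ has a positive definite covariance matrix. The second says that $\boldsymbol\delta$ is estimable.

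## 3. Design Considerations: Efficiency of Joint Modelling

### 3.1 Variance with a Single Endpoint

Write $U=\sum_{i,j}X_{ij}$, $V=\sum_i(\sum_jX_{ij})^2$ and $W=\sum_j(\sum_iX_{ij})^2$, and define

$$
A=ITU-TW+U^2-IV,\qquad B=IV-U^2,\qquad v(x,y)=\frac{IT}{N}\,\frac{xy}{Ay+Bx}.
$$

We use the known univariate formula[2,3] in the following form (proof in Appendix A).

**Lemma 1.** *Suppose some period contains both treated and control clusters. Then $A,B\ge0$ and $A+B>0$. If $\boldsymbol Z_1,\dots,\boldsymbol Z_I$ are independent with means $\boldsymbol\mu+\theta\boldsymbol X_i$ and covariance $\boldsymbol C(x,y)/N$, where $x,y>0$, then the GLS estimator of $\theta$ has variance $v(x,y)$.*

By (1), analysing endpoint $l$ alone therefore gives the Hooper–Girling variance

$$
\operatorname{var}^{\mathrm{HG}}(\hat\delta_l)=\sigma_{yl}^2\,v(\lambda_2,\lambda_3).
$$

### 3.2 Joint versus Separate Analysis under Common ICCs

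Define

$$
(x_+,y_+)=(\lambda_2,\lambda_3)+(L-1)(\tau_2,\tau_3),\qquad (x_-,y_-)=(\lambda_2,\lambda_3)-(\tau_2,\tau_3),
$$

and let $D_\pm=Ay_\pm+Bx_\pm$. These pairs satisfy

$$
\tfrac1L(x_+,y_+)+\tfrac{L-1}{L}(x_-,y_-)=(\lambda_2,\lambda_3).
\tag{2}
$$

The main result is Theorem 1 of Davis-Plourde et al.,[6] with the intermediate expression (3) added (proof in Appendix A).

**Theorem 1.** *For all valid design parameters, the GLS estimator under the MLMM satisfies*

$$
\operatorname{var}(\hat\delta_l)=\sigma_{yl}^2\Big\{\tfrac1L\,v(x_+,y_+)+\tfrac{L-1}{L}\,v(x_-,y_-)\Big\},
\tag{3}
$$

*or equivalently*

$$
\operatorname{var}(\hat\delta_l)=\frac{IT\sigma_{yl}^2}{N}\cdot\frac{A\lambda_2\,y_+y_-+B\lambda_3\,x_+x_-}{D_+D_-}.
\tag{4}
$$

*Moreover, $\operatorname{var}(\hat\delta_l)\le\operatorname{var}^{\mathrm{HG}}(\hat\delta_l)$. Equality holds when $\tau_2\lambda_3=\tau_3\lambda_2$, and in particular when $\rho_{00}=\rho_{11}=\rho_2=0$.*

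Writing out $A$, $B$, $x_\pm$ and $y_\pm$ in (4) gives the published formula term by term. In (3), the first term comes from the average of the standardized endpoints and the second from the $L-1$ contrasts among them. By (2), joint analysis averages the values of $v$, whereas separate analysis averages its arguments. Algebraically, the inequality thus expresses the concavity of $v$, a scalar parallel sum in the sense of Anderson and Duffin.[14]

The size of the gain can also be found exactly (proof in Appendix B).

**Corollary 1.** *For all valid design parameters,*

$$
\operatorname{var}^{\mathrm{HG}}(\hat\delta_l)-\operatorname{var}(\hat\delta_l)
=\frac{IT\sigma_{yl}^2}{N}\cdot\frac{(L-1)AB\,(\tau_2\lambda_3-\tau_3\lambda_2)^2}{(A\lambda_3+B\lambda_2)D_+D_-}.
$$

*If all clusters start under control, never switch back, and do not all follow the same sequence, then the gain is zero if and only if $\tau_2\lambda_3=\tau_3\lambda_2$.*

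A parallel-arm design has $A=0$ and hence no gain, in agreement with Yang et al.[5]

### 3.3 A Common Intervention Effect

Suppose also that $\delta_l=\sigma_{\epsilon l}\delta'$ for a single parameter $\delta'$, where $\sigma_{\epsilon l}=\sigma_{yl}(1-\rho_0)^{1/2}$ is the residual standard deviation. The next result is Theorem 2 of Davis-Plourde et al.[6] (proof in Appendix C).

**Theorem 2.** *For all valid design parameters, the GLS estimator of $\delta_l$ under this restriction has variance*

$$
\operatorname{var}^{\mathrm{both}}(\hat\delta_l)=\frac{\sigma_{yl}^2}{L}\,v(x_+,y_+),
$$

*which is strictly smaller than (3).*

Assuming a common effect therefore just deletes the second term of (3).

### 3.4 Closed-Cohort Designs

When the same subjects are followed over time, the model gains a subject-level random effect. We keep $\rho_0,\rho_1,\rho_{00},\rho_{11}$ for different subjects. For one subject, $\rho_2$ now denotes the correlation of an endpoint with itself across periods. The correlations of two different endpoints are $\rho_{2,0}$ within a period and $\rho_{2,1}$ across periods. In this subsection, set

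$$
\begin{aligned}
\lambda_3&=1-\rho_2+(N-1)(\rho_0-\rho_1), & \lambda_4&=\lambda_3+T\{\rho_2+(N-1)\rho_1\},\\
\tau_3&=\rho_{2,0}-\rho_{2,1}+(N-1)(\rho_{00}-\rho_{11}), & \tau_4&=\tau_3+T\{\rho_{2,1}+(N-1)\rho_{11}\}.
\end{aligned}
$$

The following covers Theorems 3 and 4 of Davis-Plourde et al.[6] (proof in Appendix C).

**Theorem 3.** *Theorems 1 and 2 and Corollary 1 hold for closed cohorts, with $(\lambda_2,\lambda_3,\tau_2,\tau_3)$ replaced by $(\lambda_3,\lambda_4,\tau_3,\tau_4)$. The special case of equality becomes $\rho_{00}=\rho_{11}=\rho_{2,0}=\rho_{2,1}=0$, and now $\sigma_{\epsilon l}=\sigma_{yl}(1-\rho_0+\rho_1-\rho_2)^{1/2}$.*

## 4. Application to a Design Example

We take the cross-sectional design from the application in Davis-Plourde et al.,[6] with $I=16$, $T=5$, $N=12$, $L=2$ and four clusters per sequence. Then $(U,V,W)=(40,120,480)$, so $A=480$ and $B=320$. From their simulation settings we take $(\rho_0,\rho_1,\rho_{00},\rho_{11})=(0.1,0.05,0.05,0.025)$. This gives $(\lambda_2,\lambda_3)=(1.5,4.5)$ and $(\tau_2,\tau_3)=(0.25+\rho_2,\,1.75+\rho_2)$.

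**Table 2.** Variances multiplied by 100, with $\sigma_{yl}=1$.

| $\rho_2$ | $v(x_+,y_+)$ | $v(x_-,y_-)$ | Joint | Separate | Common effect |
|---|---|---|---|---|---|
| 0.2 | 2.254 | 1.144 | 1.699 | 1.705 | 1.127 |
| 0.5 | 2.557 | 0.852 | 1.705 | 1.705 | 1.278 |
| 0.8 | 2.854 | 0.542 | 1.698 | 1.705 | 1.427 |

The gain from joint modelling is below 0.5% in these three settings. It vanishes at $\rho_2=0.5$, where $(\tau_2,\tau_3)$ is proportional to $(\lambda_2,\lambda_3)$, even though the endpoints are correlated.

## 5. Discussion

Under common ICCs, the MLMM is a collection of independent univariate models in rotated coordinates. Its variance can therefore be computed by evaluating a single-endpoint formula twice. The Gauss–Markov step needs neither common ICCs nor equal cluster sizes, so the inequality holds without those assumptions; they serve to give the closed forms.

Like the original theorems, our results treat the variance components as known. They do not account for the cost of estimating these components from a small number of clusters.

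## Appendix A. Proofs of Lemma 1 and Theorem 1

We use standard GLS theory.[15] Suppose the data have mean $\boldsymbol M\boldsymbol\beta$, with $\boldsymbol M$ of full column rank, and known positive definite covariance $\boldsymbol\Sigma$. The GLS estimator then has covariance $(\boldsymbol M^\top\boldsymbol\Sigma^{-1}\boldsymbol M)^{-1}$, and an invertible linear transformation of the data does not change it. Each of its components has the least variance among linear unbiased estimators of that parameter (the Gauss–Markov theorem).

**Proof of Lemma 1.** Let $\bar{\boldsymbol X}=I^{-1}\sum_i\boldsymbol X_i$. Absorbing $\theta\bar{\boldsymbol X}$ into $\boldsymbol\mu$ replaces the regressor by $\boldsymbol X_i-\bar{\boldsymbol X}$. These vectors sum to zero and all clusters have the same covariance, so the information matrix has no cross term between $\theta$ and $\boldsymbol\mu$.

Write $\boldsymbol X_i-\bar{\boldsymbol X}=\boldsymbol P_i+\boldsymbol Q_i$, where $\boldsymbol P_i$ has zero sum and $\boldsymbol Q_i$ is constant, with entries $T^{-1}\sum_jX_{ij}-U/(IT)$. Since $X_{ij}^2=X_{ij}$,

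$$
\sum_i\|\boldsymbol Q_i\|^2=\frac VT-\frac{U^2}{IT}=\frac B{IT},\qquad
\sum_i\|\boldsymbol P_i\|^2=\Big(U-\frac WI\Big)-\frac B{IT}=\frac A{IT}.
$$

Hence $A,B\ge0$, and $A+B>0$ because the $\boldsymbol X_i$ are not all equal. By the definition of $\boldsymbol C(x,y)$, the information for $\theta$ is

$$
N\sum_i\Big(\frac{\|\boldsymbol P_i\|^2}{x}+\frac{\|\boldsymbol Q_i\|^2}{y}\Big)=\frac N{IT}\Big(\frac Ax+\frac By\Big)=\frac1{v(x,y)}.\qquad\blacksquare
$$

**Proof of Theorem 1.**

*The variance.* Choose an orthogonal $L\times L$ matrix $\boldsymbol H$ whose first row has all entries $L^{-1/2}$. Its first row sums to $\sqrt L$, and every other row sums to zero. Put $\boldsymbol Z^*_{im}=\sum_lH_{ml}\boldsymbol Z_{il}$ and $\theta^*_m=\sum_lH_{ml}\theta_l$. By (1),

$$
N\operatorname{cov}(\boldsymbol Z^*_{im},\boldsymbol Z^*_{im'})
=\Big(\sum_lH_{ml}H_{m'l}\Big)\boldsymbol C(x_-,y_-)+\Big(\sum_lH_{ml}\Big)\Big(\sum_lH_{m'l}\Big)\boldsymbol C(\tau_2,\tau_3).
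$$

This equals $\boldsymbol 0$ if $m\ne m'$, equals $\boldsymbol C(x_+,y_+)$ if $m=m'=1$, and equals $\boldsymbol C(x_-,y_-)$ if $m=m'>1$. Validity therefore gives $x_\pm,y_\pm>0$.

The rotated endpoints are independent, and each has its own unrestricted period effects and intervention effect $\theta^*_m$. So GLS fits them separately. By Lemma 1, the estimators $\hat\theta^*_m$ have variance $v(x_+,y_+)$ for $m=1$ and $v(x_-,y_-)$ otherwise. Now

$$
\hat\delta_l=\sigma_{yl}\sum_mH_{ml}\hat\theta^*_m,\qquad H_{1l}^2=\tfrac1L,\qquad \sum_{m>1}H_{ml}^2=\tfrac{L-1}{L},
$$

which proves (3). Adding the two fractions in (3) gives

$$
\frac1L\frac{x_+y_+}{D_+}+\frac{L-1}{L}\frac{x_-y_-}{D_-}
=\frac{Ay_+y_-\big(\frac1Lx_++\frac{L-1}Lx_-\big)+Bx_+x_-\big(\frac1Ly_++\frac{L-1}Ly_-\big)}{D_+D_-}.
$$

By (2), the two brackets are $\lambda_2$ and $\lambda_3$. This proves (4).

*The inequality.* Under the MLMM, the univariate estimator is linear in the data and unbiased for $\delta_l$. By (1) and Lemma 1, its variance is $\operatorname{var}^{\mathrm{HG}}(\hat\delta_l)$. The Gauss–Markov theorem gives $\operatorname{var}(\hat\delta_l)\le\operatorname{var}^{\mathrm{HG}}(\hat\delta_l)$.

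*Equality.* If $\tau_2\lambda_3=\tau_3\lambda_2$, both pairs $(x_\pm,y_\pm)$ lie on the ray through $(\lambda_2,\lambda_3)$. The function $v$ is linear on that ray, since $v(tx,ty)=t\,v(x,y)$ for $t>0$. By (2), expression (3) then equals $\sigma_{yl}^2v(\lambda_2,\lambda_3)$. Finally, $\rho_{00}=\rho_{11}=\rho_2=0$ gives $\tau_2=\tau_3=0$. $\blacksquare$

## Appendix B. Proof of Corollary 1

Subtract (4) from $\sigma_{yl}^2v(\lambda_2,\lambda_3)$ over the denominator $(A\lambda_3+B\lambda_2)D_+D_-$, omitting the factor $IT\sigma_{yl}^2/N$. The terms in $A^2$ and $B^2$ cancel, and the numerator is

$$
\begin{aligned}
&\lambda_2\lambda_3D_+D_--(A\lambda_3+B\lambda_2)(A\lambda_2y_+y_-+B\lambda_3x_+x_-)\\
&\qquad=-AB\,(\lambda_3x_+-\lambda_2y_+)(\lambda_3x_--\lambda_2y_-).
\end{aligned}
$$

With $\Delta=\tau_2\lambda_3-\tau_3\lambda_2$, the last two factors are $(L-1)\Delta$ and $-\Delta$. This proves the formula. It also confirms the inequality in Theorem 1 without the Gauss–Markov theorem.

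For the last assertion, take two clusters with different sequences. Their numbers of treated periods differ, so the $\boldsymbol Q_i$ are not all zero and $B>0$. The difference of their sequences is zero in period 1 but not in every period. It is therefore not constant, so the $\boldsymbol P_i$ are not all zero and $A>0$. $\blacksquare$

## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The ratio $\sigma_{\epsilon l}/\sigma_{yl}$ does not depend on $l$, so the restriction says that all $\theta_l$ equal one value $\theta$. After rotation, $\theta^*_1=\sqrt L\,\theta$ and $\theta^*_m=0$ for $m>1$. The rotated endpoints with $m>1$ are independent of the first and share no parameter with it. Thus $\hat\delta_l=\sigma_{yl}\hat\theta^*_1/\sqrt L$, which has the stated variance. This is less than (3) by $\frac{L-1}{L}\sigma_{yl}^2v(x_-,y_-)>0$. $\blacksquare$

**Proof of Theorem 3.** For a closed cohort, $N\operatorname{cov}(\boldsymbol Z_{il},\boldsymbol Z_{il})$ has diagonal entries $1+(N-1)\rho_0$ and off-diagonal entries $\rho_2+(N-1)\rho_1$, so it equals $\boldsymbol C(\lambda_3,\lambda_4)$. For $l\ne l'$, the corresponding entries are $\rho_{2,0}+(N-1)\rho_{00}$ and $\rho_{2,1}+(N-1)\rho_{11}$, giving $\boldsymbol C(\tau_3,\tau_4)$. This matrix is zero in the stated special case.

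Hence (1) holds with the stated substitution, and $\sigma_{\epsilon l}/\sigma_{yl}$ again does not depend on $l$. The preceding proofs use nothing else about the covariance structure. $\blacksquare$
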